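# A Short Convergence Proof for Parallel Dual Coordinate Descent in Linear Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chiang, Lee and Lin proposed a multi-core dual coordinate descent method for linear SVM with the $l1$ or $l2$ loss. They showed that it terminates, and that the returned model tends to the optimum as its two tolerances tend to zero. We give a short proof of both results in their setting, where the dual Hessian has a positive diagonal but may be singular. The key observation is that one update enlarges the longest available step among the variables already checked by at most a fixed factor. The proof needs no convergence theorem for coordinate descent and no subsequences. It also gives an explicit error bound that is independent of the initial point.

**Keywords:** dual coordinate descent, linear SVM, stopping conditions, convergence analysis

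## 1. INTRODUCTION

Dual coordinate descent (CD) is a standard method for training linear SVM [5]. To use several cores, Chiang, Lee and Lin [1, Algorithm 4] compute a block of gradient components in parallel, discard the variables that look nearly optimal, and update the others one at a time. Their main theoretical result has two parts:

1. Finite termination [1, Theorem 1]. The method stops for any positive tolerances.
2. Asymptotic convergence [1, Theorem 2]. As the tolerances go to zero, the returned model converges to the primal optimum.

The only earlier proof known to us is in their supplement [2]. It places the dual problem in the class of bound-constrained problems with objective $g(E\boldsymbol\alpha)+\boldsymbol b^T\boldsymbol\alpha$, studied by Luo and Tseng [6]. It then relies on published CD results for that class and on the Gauss–Southwell selection rule. We show that none of this is needed. The only result we import is the usual primal–dual relation of SVM. Our comparison with [2] concerns these ingredients, which its opening announces, and is not a line-by-line one.

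Our argument is related to two types of earlier work.

1. Estimates over one CD cycle. The decrease of the objective in a CD step is a standard tool. So is the use of the nonexpansive projection to account for later updates; see [6, 8] and, recently, [3, Appendices A and C.3]. Related optimality certificates are given in [4, Section 4] for a perturbed SVM problem and in [9, Section 3.2] for group-penalized regression.
2. Bounds on the error by a projection residual. Pang [7] gave such bounds for strongly monotone variational inequalities. Section 4.2 adapts that classical calculation and carries it out in full. The deeper error bounds for singular problems, such as that of [8], are not used.

Our contribution is to connect these elementary tools by a single invariant of the last outer iteration.

In Section 2, we describe the method and the difficulties in analyzing it. Section 3 establishes the invariant, and Section 4 derives the two theorems. Section 5 discusses refinements that the main proof does not need.

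## 2. PARALLEL DUAL CD AND DIFFICULTIES OF ITS ANALYSIS

We first fix the notation, following [1], and then explain what has to be overcome.

### 2.1 Linear SVM and the Parallel Method

Given $\boldsymbol x_i\in R^n$ and $y_i\in\{-1,+1\}$ for $i=1,\dots,l$, and $C>0$, let $\boldsymbol w^*$ be the unique solution of

$$\min_{\boldsymbol w}\quad \frac12\boldsymbol w^T\boldsymbol w+C\sum_{i=1}^l\max(0,1-y_i\boldsymbol w^T\boldsymbol x_i)^p. \tag{1}$$

Here $p=1$ for the $l1$ loss and $p=2$ for the $l2$ loss. The dual problem is

$$\min_{\boldsymbol\alpha}\quad f(\boldsymbol\alpha)=\frac12\boldsymbol\alpha^T\bar Q\boldsymbol\alpha-\sum_{i=1}^l\alpha_i\quad\text{subject to}\quad 0\le\alpha_i\le U,\ \forall i, \tag{2}$$

where $\bar Q_{ij}=y_iy_j\boldsymbol x_i^T\boldsymbol x_j+D_{ij}$. If $p=1$, then $U=C$ and $D=0$. If $p=2$, then $U=\infty$ and $D=I/(2C)$. Writing $\boldsymbol w(\boldsymbol\alpha)=\sum_j y_j\alpha_j\boldsymbol x_j$, we have

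$$\boldsymbol u^T\bar Q\boldsymbol u=\|\boldsymbol w(\boldsymbol u)\|^2+\boldsymbol u^TD\boldsymbol u,\quad\forall\boldsymbol u\in R^l. \tag{3}$$

We use standard SVM duality (see, e.g., [5]) in the following form: problem (2) has an optimal solution $\boldsymbol\alpha^*$, and $\boldsymbol w(\boldsymbol\alpha^*)=\boldsymbol w^*$.

As in [1], we assume $\bar Q_{ii}>0$ for all $i$, so that the CD step is defined. This excludes only zero instances under the $l1$ loss, which do not affect $\boldsymbol w^*$ and are removed beforehand in [1]. Let

$$q=\min_i\bar Q_{ii},\qquad\lambda=\|\bar Q\|,\qquad K=1+\lambda/q,$$

where $\|\cdot\|$ is the Euclidean norm or its induced matrix norm. Note that $|\bar Q_{ij}|\le\lambda$ for all $i,j$.

Let $P[t]=\min(\max(t,0),U)$. At a feasible $\boldsymbol\alpha$, the step that minimizes $f$ along the $i$th variable within its bounds is

$$d_i(\boldsymbol\alpha)=P\big[\alpha_i-\nabla_if(\boldsymbol\alpha)/\bar Q_{ii}\big]-\alpha_i. \tag{4}$$

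With $d_i=d_i(\boldsymbol\alpha)$, the optimality condition of this one-variable problem is

$$\big(\nabla_if(\boldsymbol\alpha)+\bar Q_{ii}d_i\big)(\alpha_i+d_i-z)\le0\quad\text{for all real }z\in[0,U]. \tag{5}$$

The projected gradient is

$$\nabla_i^Pf(\boldsymbol\alpha)=\begin{cases}0&\text{if }\alpha_i=0,\ \nabla_if(\boldsymbol\alpha)>0,\ \text{ or }\ \alpha_i=U,\ \nabla_if(\boldsymbol\alpha)<0,\\ \nabla_if(\boldsymbol\alpha)&\text{otherwise.}\end{cases} \tag{6}$$

Algorithm 1 restates the method. An implementation stores $\boldsymbol w(\boldsymbol\alpha)$ to evaluate gradients cheaply. We omit this bookkeeping because it does not change the iterates.

**Algorithm 1** Parallel dual CD (Algorithm 4 of [1])

```
 1: Input: a feasible α, tolerances ε > 0 and ε̄ > 0, and δ ∈ (0,1)
 2: repeat
 3:     M ← −∞,  t̄ ← 0,  partition {1,…,l} into blocks
 4:     for each block B̄ do
 5:         compute ∇_i f(α), i ∈ B̄, in parallel
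 6:         M ← max(M, max_{i ∈ B̄} |∇_i^P f(α)|)
 7:         B ← {i ∈ B̄ : |∇_i^P f(α)| ≥ δε}
 8:         for i ∈ B do
 9:             if |d_i(α)| ≥ ε̄ then
10:                 α_i ← α_i + d_i(α),  t̄ ← t̄ + 1
11: until M ≤ ε or t̄ = 0
12: return α and w(α)
```

An *outer iteration* is one pass through lines 3–10, and an *update* is one execution of line 10. The partition and the order of the variables are arbitrary and may change between outer iterations. We denote the output by $\boldsymbol\alpha^{\varepsilon,\bar\varepsilon}$ and $\boldsymbol w^{\varepsilon,\bar\varepsilon}$.

### 2.2 Difficulties in Analyzing the Output

The stopping condition does not directly say that the output is nearly optimal.

1. If $\bar t=0$, projected gradients may still be large, because a variable close to a bound may have only a tiny step.
2. If $M\le\varepsilon$, each projected gradient was small when its block was examined, but later updates may have changed it.

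## 3. AN INVARIANT OF THE LAST OUTER ITERATION

We resolve both difficulties by following the steps $d_i(\boldsymbol\alpha)$, whether or not the algorithm takes them. The merit of such a measure near a bound is already noted in [1, Section 6.2].

### 3.1 Our Idea for the Analysis

We need two consequences of $|P[s]-P[t]|\le|s-t|$. First, a small projected gradient gives a small step:

$$|d_i(\boldsymbol\alpha)|\le|\nabla_i^Pf(\boldsymbol\alpha)|/q. \tag{7}$$

In the first case of (6), both sides are zero. In the second, (7) follows from (4) and $\alpha_i=P[\alpha_i]$.

Second, a small step cannot make another step much longer. If $\boldsymbol\alpha'$ results from updating variable $j$ at $\boldsymbol\alpha$, then

$$|d_i(\boldsymbol\alpha')|\le|d_i(\boldsymbol\alpha)|+\frac\lambda q\,|d_j(\boldsymbol\alpha)|,\quad\forall i. \tag{8}$$

For $i=j$, the left side is zero because $f$ has just been minimized along that variable. For $i\ne j$, the value $\alpha_i$ in (4) is unchanged, while $\nabla_if$ changes by $\bar Q_{ij}d_j(\boldsymbol\alpha)$.

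Thus an update inside any set of variables multiplies the longest step in that set by at most $K$. We apply this to the set of variables checked so far.

### 3.2 Steps at the Returned Point

**Lemma 1** *If Algorithm 1 stops, then*

$$\max_i|d_i(\boldsymbol\alpha^{\varepsilon,\bar\varepsilon})|\le\eta,\quad\text{where }\ \eta=\max\big(\bar\varepsilon,\ K^l\varepsilon/q\big). \tag{9}$$

**Proof.** Consider the last outer iteration.

Suppose it ends with $\bar t=0$. Then $\boldsymbol\alpha=\boldsymbol\alpha^{\varepsilon,\bar\varepsilon}$ throughout. Each $i$ is rejected either at line 7, in which case $|d_i(\boldsymbol\alpha)|\le\varepsilon/q$ by (7), or at line 9, in which case $|d_i(\boldsymbol\alpha)|<\bar\varepsilon$.

Otherwise it ends with $M\le\varepsilon$. Call a variable *checked* once its block has passed line 6 in this outer iteration. We claim that the current values of $\boldsymbol\alpha$ and $\bar t$ always satisfy

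$$|d_i(\boldsymbol\alpha)|\le K^{\bar t}\varepsilon/q\quad\text{for every checked }i. \tag{10}$$

At the start no variable is checked. A newly checked variable satisfies (10) by (7) and $M\le\varepsilon$. An update is made only to a checked variable and raises $\bar t$ by one, so it preserves (10) by (8). At the end all variables are checked and $\bar t\le l$, which gives (9). ∎

## 4. THEORETICAL PROPERTIES

We now state the two theorems of [1], each with an explicit bound. Both concern either loss under the setting of Section 2.1. Neither requires any relation between $\varepsilon$ and $\bar\varepsilon$.

**Theorem 1** *For any $\varepsilon,\bar\varepsilon>0$ and any feasible initial point $\boldsymbol\alpha^0$, Algorithm 1 stops after at most*

$$1+\frac{2\big(f(\boldsymbol\alpha^0)-f(\boldsymbol\alpha^*)\big)}{q\bar\varepsilon^2}$$

*outer iterations.*

The output is therefore well defined, and the next theorem bounds its error.

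**Theorem 2** *For any $\varepsilon,\bar\varepsilon>0$ and any feasible initial point, with $\eta$ as in (9),*

$$\|\boldsymbol w^{\varepsilon,\bar\varepsilon}-\boldsymbol w^*\|^2\le2Cl\,(\lambda\eta)^p. \tag{11}$$

*In particular, if positive tolerances satisfy $\varepsilon_k\to0$ and $\bar\varepsilon_k\to0$, then*

$$\lim_{k\to\infty}\boldsymbol w^{\varepsilon_k,\bar\varepsilon_k}=\boldsymbol w^*,$$

*even if the initial point, the partitions and $\delta$ depend on $k$.*

### 4.1 Proof of Theorem 1

Taking $z=\alpha_i$ in (5) gives $\nabla_if(\boldsymbol\alpha)d_i\le-\bar Q_{ii}d_i^2$. Hence an update of variable $i$ changes $f$ by

$$\nabla_if(\boldsymbol\alpha)d_i+\frac12\bar Q_{ii}d_i^2\le-\frac q2d_i^2\le-\frac q2\bar\varepsilon^2. \tag{12}$$

Every outer iteration that does not stop the algorithm contains an update, and $f$ never falls below $f(\boldsymbol\alpha^*)$. The bound follows. ∎

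### 4.2 Proof of Theorem 2

Let $\boldsymbol\alpha=\boldsymbol\alpha^{\varepsilon,\bar\varepsilon}$ and $\boldsymbol u=\boldsymbol\alpha-\boldsymbol\alpha^*$. Let $\boldsymbol d$ be the vector of all $d_i(\boldsymbol\alpha)$, and let $\Lambda$ be the diagonal part of $\bar Q$. Summing (5) over $i$ with $z=\alpha_i^*$ gives

$$(\nabla f(\boldsymbol\alpha)+\Lambda\boldsymbol d)^T(\boldsymbol u+\boldsymbol d)\le0.$$

Because $\boldsymbol\alpha+\boldsymbol d$ is feasible and $\boldsymbol\alpha^*$ is optimal, $\nabla f(\boldsymbol\alpha^*)^T(\boldsymbol u+\boldsymbol d)\ge0$. Subtracting, we get

$$(\bar Q\boldsymbol u+\Lambda\boldsymbol d)^T(\boldsymbol u+\boldsymbol d)\le0.$$

Expand and drop the term $\boldsymbol d^T\Lambda\boldsymbol d\ge0$. By (3), and since Lemma 1 gives $\|\boldsymbol d\|\le\sqrt l\,\eta$,

$$\|\boldsymbol w^{\varepsilon,\bar\varepsilon}-\boldsymbol w^*\|^2\le-\boldsymbol u^T(\bar Q+\Lambda)\boldsymbol d-\boldsymbol u^TD\boldsymbol u\le2\lambda\eta\sqrt l\,\|\boldsymbol u\|-\boldsymbol u^TD\boldsymbol u.$$

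For the $l1$ loss, $D=0$ and $\|\boldsymbol u\|\le C\sqrt l$, so the right side is at most $2Cl\lambda\eta$. For the $l2$ loss, $\boldsymbol u^TD\boldsymbol u=\|\boldsymbol u\|^2/(2C)$, so the right side is a concave quadratic in $\|\boldsymbol u\|$ with maximum $2Cl(\lambda\eta)^2$. This proves (11).

Finally, $q$, $\lambda$ and $K$ depend only on problem (2), so $\eta\to0$ as $\varepsilon,\bar\varepsilon\to0$. ∎

## 5. DISCUSSION AND CONCLUSIONS

Both theorems are now proved. We close with the size of the constant and the scope of the argument.

### 5.1 The Factor $K^l$

The factor $K^l$ is harmless for convergence, but it makes (11) numerically very loose. A slightly longer argument shows that Lemma 1, and hence (11), holds with $K^l$ replaced by $1+2\lambda\sqrt l/q$.

Only the case $M\le\varepsilon$ changes. Let $\boldsymbol\Delta$ be the total change of $\boldsymbol\alpha$ in the last outer iteration, during which each variable is updated at most once. Suppose the work on a block $\bar B$ starts at $\boldsymbol\beta$ and ends at $\boldsymbol\beta'$. By (12) and the convexity of $f$,

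$$\frac q2\sum_{i\in\bar B}\Delta_i^2\le f(\boldsymbol\beta)-f(\boldsymbol\beta')\le-\sum_{i\in\bar B}\nabla_if(\boldsymbol\beta)\Delta_i\le\varepsilon\sum_{i\in\bar B}|\Delta_i|.$$

For the last inequality, note that $\Delta_i\ne0$ implies $i\in B$. Then $\nabla_i^Pf(\boldsymbol\beta)\ne0$, so $|\nabla_if(\boldsymbol\beta)|=|\nabla_i^Pf(\boldsymbol\beta)|\le\varepsilon$. Summing over blocks and applying the Cauchy–Schwarz inequality gives $\|\boldsymbol\Delta\|\le2\sqrt l\,\varepsilon/q$.

Now fix $i$. Let $\boldsymbol\gamma$ be the iterate just after $i$ is updated or, if it is not updated, the iterate at which it is checked. In both cases $|d_i(\boldsymbol\gamma)|\le\varepsilon/q$. Afterwards the $i$th variable stays fixed, and $\nabla_if$ changes by at most $\lambda\|\boldsymbol\Delta\|$. By (4),

$$|d_i(\boldsymbol\alpha^{\varepsilon,\bar\varepsilon})|\le\frac\varepsilon q+\frac\lambda q\|\boldsymbol\Delta\|\le\Big(1+\frac{2\lambda\sqrt l}q\Big)\frac\varepsilon q.$$

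We do not claim that the resulting error bound is sharp.

### 5.2 The Adaptive Threshold

The variant in [1, Section 4.3] uses a threshold $\varepsilon_1$ in place of $\varepsilon$, initially $0.1$. When its stopping test is met, it stops if $\varepsilon_1\le\varepsilon$, and otherwise sets $\varepsilon_1\leftarrow\max(\varepsilon,\varepsilon_1/10)$.

There are finitely many such reductions, and by (12) finitely many updates. Every outer iteration that does not stop contains one or the other, so the variant terminates. Its last outer iteration has $\varepsilon_1\le\varepsilon$, so Lemma 1 and Theorem 2 hold for it unchanged. We do not analyze shrinking, which is not part of the algorithm in the two theorems of [1].

### 5.3 Conclusions

We have reproved the finite termination and asymptotic convergence of the parallel dual CD method of [1] for $l1$- and $l2$-loss SVM. Termination follows from the decrease of the objective in one update. Convergence follows from the invariant (10) and one comparison with an optimal solution, and uses nothing about the run before its last outer iteration.
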